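# MULTIPLICATIVE WEIGHTS CAN TAKE EXPONENTIAL TIME ON RANK-TWO NMF, EVEN FOR POSITIVE AND PERTURBED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single simplex constraint makes two algorithms available for Non-negative Matrix Factorization (NMF) (Anonymous, 2027). One is SNAP, which comes with a polynomial rate. The other is a concurrent Multiplicative Weights Update (MWU), for which only an asymptotic statement is given. We show that MWU has no polynomial rate, even for first-order stationarity. Specifically: a) *Lower Bound*: we construct positive $n\times m$ matrices, with $n$ polynomial in $m$, on which rank-two MWU needs $2^{\Omega(m)}$ iterations to reach an $n^{-30}$-approximate first-order stationary point. This holds with high probability over a uniformly random start, for every constant step size up to $1/4$; b) *Robustness*: the bound holds throughout a cube of inputs of side at least $n^{-15}$, so it survives small inverse-polynomial noise. The proof shows that randomly initialized MWU can be made to simulate a slow chain of switches inside one row of $H$.

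## 1 INTRODUCTION

Given a non-negative $n\times m$ matrix $V$ and a rank $r$, NMF is the problem

$$\min_{W\in\mathbb R_+^{n\times r},\,H\in\mathbb R_+^{r\times m}}F(W,H):=\|V-WH\|_F^2. \tag{NMF}$$

Global minimization is NP-hard (Vavasis, 2009), already for $r=2$ (Vandaele, 2026), so iterative methods aim for first- or second-order stationary points (FOSPs and SOSPs).

Anonymous (2027) study Simplex-NMF, in which the entries of $W$ and $H$ must also sum to a large constant $C$, and relate its SOSPs to those of NMF. They then apply two algorithms. SNAP (Lu et al., 2020) reaches approximate SOSPs of Simplex-NMF in $O(\epsilon^{-2.5})$ iterations. MWU, which also appears in Panageas et al. (2020), is simpler, since it needs no projections or curvature computations. However, its analysis only concerns the limit of the iterates.

### 1.1 Our Main Result: MWU Has No Polynomial Rate on NMF

This difference between the two algorithms raises a question:

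*Can the asymptotic statement for MWU be improved to a polynomial rate, at least for positive, noisy data and a random start?*

**Existing lower bounds do not settle this.** Multiplicative updates can be exponentially slow in potential games (Anagnostides et al., 2026), where the payoffs can be chosen freely. In NMF the form of the loss is fixed, the data are non-negative, and the start is random. Appendix A.1 gives a fuller comparison.

**Theoretical Results (Informal).** The answer is no, already for $r=2$.

- (Lower Bound) On a family of positive matrices, MWU with a constant step size and a uniform start needs, with high probability, exponentially many iterations in $m$ to reach a FOSP to inverse-polynomial accuracy.
- (Robustness) The same holds after any sufficiently small inverse-polynomial perturbation of the data.

Theorem 1 is the formal statement. It follows from a structural result, Theorem 2, which identifies a quadratic program that MWU simulates.

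## 2 MAIN IDEA: HIDE A SLOW QUADRATIC PROGRAM IN THE SECOND COMPONENT

**The Algorithm.** Write $x=(W,H)$, $R=V-WH$ and $g=-\frac12\nabla F=(RH^\top,W^\top R)$. For an entry $y$ of $x$, we call the corresponding entry $g(y)$ of $g$ its *rate*. MWU updates all entries at once:

$$y^+=y\,\frac{1+\eta g(y)}{Z},\qquad Z=1+\frac{\eta}{C}\langle x,g\rangle,\qquad C=4r(nm)^{1/4}\|V\|_F^{1/2}. \tag{MWU}$$

This is Algorithm 1 of Anonymous (2027) in unscaled variables. Their step size equals $\eta C^3/2$ and is set to $\Theta(C^{-2})$. We allow it to take any value up to $1/4$.

As in their Definition A.5, a feasible point $x$ is an *$\epsilon$-FOSP* if $\nabla F(x)^\top(x'-x)\ge-\epsilon$ for every feasible $x'$ with $\|x'-x\|\le1$. Every $(\epsilon,\epsilon_H)$-SOSP is an $\epsilon$-FOSP.

**Theorem 1.** *There is an absolute integer constant $c_0$ such that the following holds for all sufficiently large $K$. Let*
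$$N=K^{4c_0},\qquad n=N+8K,\qquad m=2K+2,\qquad r=2.$$
*There is a cube $\mathcal V\subset[N^{-15},2]^{n\times m}$ of side $N^{-15}$ with this property. Start MWU at $C$ times a uniformly random point of the unit simplex. With probability $1-O(1/K)$, for every $V\in\mathcal V$ and every constant $0<\eta\le1/(2C^3)$, none of the first $3^K$ iterates is an $N^{-30}$-FOSP of NMF or of Simplex-NMF.*

**Remark 1 (Scope).** The accuracy is inverse-polynomial, the matrices are close to rank one, and the exponents are not optimized. We neither use nor contradict any statement about the limit of MWU.

**The Mechanism.** Our matrix consists of a nearly constant block and one long, faint column. The two components race for the block, and the loser ends up fitting the faint column. Meanwhile, the loser's entries of $H$ in the block's columns become exponentially small, *all with nearly the same exponent*. This erases the effect of the random start. These entries then follow multiplicative dynamics for a quadratic program, which we encode in small perturbations of the block and the column.

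**Consequences.**

1. **Smoothed complexity.** Add independent Gaussian noise of standard deviation $N^{-16}$ to the center of $\mathcal V$. The result lies in $\mathcal V$ with probability tending to one. Thus MWU has no smoothed bound polynomial in the dimensions, the inverse accuracy and the inverse noise level.
2. **Separation from SNAP.** On $\mathcal V$, the loss, the diameter of the simplex and the Lipschitz constants are polynomially bounded. The iteration bound for SNAP at the same accuracy is therefore polynomial.

## 3 MOTIVATING EXAMPLE: A CHAIN OF SWITCHES

Consider $2K$ non-negative variables $Y=(p_1,q_1,\dots,p_K,q_K)$, with the conventions $p_0=1$ and $p_{K+1}=0$. Switch $k$ is *on* when $p_k$ is near 1 and *off* when $q_k$ is near 1. Define

$$\rho_{q_k}=\frac{1-p_k-q_k}{8},\qquad \rho_{p_k}=\rho_{q_k}+\frac{4p_{k-1}+4p_{k+1}-3}{8000}. \tag{1}$$

Then $\rho(Y)=\ell-QY$ with $Q$ symmetric, so $\rho$ is the negative gradient of a quadratic. We have $\|Q\|_{\rm op}\le\frac12$, $Q\mathbf 1\le\frac14\mathbf 1$ and $0.1\le\ell_j\le0.2$.

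Under multiplicative dynamics, a switch is pushed further off for as long as its neighbors are off. Once its predecessor turns on, it must undo all of this, and it does so more slowly. The waiting times therefore grow geometrically. We need a version of this argument that tolerates errors. Fix $\gamma=10^{-6}$.

**Definition 3.1.** A vector $Y\ge0$ is *nearly stationary* if $\rho_j(Y)\le\gamma$ and $Y_j\rho_j(Y)\ge-\gamma$ for all $j$. A right-continuous path $Y:[0,\infty)\to(0,1.02]^{2K}$ is a *noisy run* if there are $D\ge10^6$ and a function $\Omega\ge0$ such that, for all $j$ and $s$,

$$\Big|\log Y_j(s)+D-\int_0^s\big(\rho_j(Y)-\Omega\big)\Big|\le\gamma(D+s). \tag{2}$$

**Lemma 3.2.** *(i) A nearly stationary vector has $p_K\ge0.9$. (ii) A noisy run has $p_K(s)<0.01$ for all $s\le3^K$.*

*Proof.* (i) From $\rho_{q_k}\le\gamma$ we get $p_k+q_k\ge1-8\gamma$. If $p_{k-1}\ge0.9$, then $\rho_{q_k}\le\gamma-0.6/8000\le-70\gamma$. Hence $q_k\le1/70$ and $p_k\ge0.9$. Now induct from $p_0=1$.

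(ii) Let $s_k$ be the first time at which some $p_l$ with $l\ge k$ is at least $0.01$. Since $\rho_j\le0.13$ along the run, (2) gives $s_1\ge D$.

Suppose $s_{k+1}<3s_k$, and choose $l\ge k+1$ with $p_l(s_{k+1})\ge0.01$. The quantity $4p_{l-1}+4p_{l+1}-3$ is at most $-2.92$ before $s_k$ and at most $1.12$ before $s_{k+1}$. Subtracting (2) for $q_l$ from (2) for $p_l$ gives

$$-5\le\log\frac{p_l(s_{k+1})}{q_l(s_{k+1})}\le\frac{-2.92+2\cdot1.12}{8000}\,s_k+8\gamma s_k\le-77,$$

a contradiction. So $s_K\ge3^{K-1}D>3^K$. □

## 4 COMPARING THE TWO DYNAMICS: OUR STRUCTURAL THEOREM 2

**The Matrices.** Put $L=N^{1/4}=K^{c_0}$ and

$$\beta=L^{-7/2},\quad\lambda=\beta\sqrt N=L^{-3/2},\quad\delta=L^{-40},\quad\sigma=L^{-60},\quad\epsilon=L^{-120}.$$

The rows consist of a *core* $I$ of size $8K$ and a *bulk* $B$ of size $N$. The columns consist of a set $J$ and one further column, indexed by $0$. The set $J$ has one *switch column* for each variable of Section 3, and an auxiliary column $*$. With $G=(\mathrm{Id}-Q)^{1/2}$, define

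$$M=\frac1{\sqrt2}\begin{pmatrix}G&-G\mathbf 1\\-G&G\mathbf 1\\0&0\end{pmatrix},\qquad f=\begin{pmatrix}\mathbf 1+G^{-1}\ell/(\sqrt2K)\\ \mathbf 1-G^{-1}\ell/(\sqrt2K)\\0\end{pmatrix},\qquad V_0=\begin{pmatrix}\mathbf 1\mathbf 1^\top+\lambda M&\delta f\\0&\beta\mathbf 1\end{pmatrix}.$$

The row blocks of $M$ and $f$ have sizes $2K,2K,4K$. We call the first $4K$ rows *active*. All row and column sums of $M$ vanish. The vector $f$ has mean $1/2$, and $f_i=1+O(K^{-1/2})$ on active rows. The cube is

$$\mathcal V=V_0+[\sigma,2\sigma]^{n\times m}.$$

**Notation.** We write $|\cdot|$ for the sum of entries of a non-negative vector or matrix, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Let

$$WH=wh^\top+uv^\top,\qquad a=|w_I|,\qquad b=|h_J|,\qquad\zeta=|w_B|.$$

The indices $i,j,z$ range over $I,J,B$ respectively.

We write $A\lesssim A'$ if $A\le K^cA'$ for all large $K$, where $c$ is an absolute constant *independent of $c_0$*. The symbols $\approx$ and $\tilde O$ are used accordingly. Thus $C\approx L$ and $\log N\lesssim1$. We use $o(1)$ for a quantity that is $\tilde O(L^{-c})$ for some absolute $c>0$, uniformly in time, $V$ and $\eta$. Only finitely many such estimates occur, and we fix $c_0$ so large that all these quantities tend to zero.

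Time $t$ is $\eta$ times the iteration number. Iterates are right-continuous step functions of $t$, and named times are rounded to multiples of $\eta$. Set $t_2=L^{42.5}$, $t_3=L^{42.75}$ and

$$\mu=\frac{C}{2\sqrt N}\approx L^{-1},\qquad\kappa=\frac\lambda\mu\approx L^{-1/2}.$$

The rescaled variables and the rescaled time are

$$Y_j=\frac{K\mu v_j}{\delta},\qquad U_i=\frac{\kappa u_i}{\delta},\qquad\Theta=\frac{Ch_0}{16K\delta},\qquad s=\frac{\mu\delta}{K}(t-t_3).$$

**Theorem 2.** *With probability $1-O(1/K)$, the two components can be labelled so that the following holds for all $V\in\mathcal V$ and $0<\eta\le1/(2C^3)$.*

- ***(Part I)*** *On the switch columns, $(Y(s))_{s\ge0}$ is a noisy run.*
- ***(Part II)*** *If the iterate at time $t$ is an $\epsilon$-FOSP of NMF or of Simplex-NMF, then $t\ge t_3$ and its switch variables are nearly stationary.*

### 4.1 The Random Start and Basic Estimates

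The start is $x(0)=\alpha E$, where the entries of $E$ are independent standard exponentials and $\alpha=C/|E|$. Write $w_z(0)=\alpha E_z$ and $u_z(0)=\alpha E'_z$.

For a component whose initial masses on $I$ and $J$ are $a_0$ and $b_0$, the system $\dot a=\dot b=ab$ blows up at time

$$\int_{b_0}^\infty\frac{dy}{y(y+a_0-b_0)}.$$

Label the components so that these times, $T$ for $(w,h)$ and $T'$ for $(u,v)$, satisfy $T\le T'$. With probability $1-O(1/K)$:

- All entries of $E$ lie in $[N^{-2},K]$.
- The bulk averages of $E_z$, $E'_z$ and $E_zE'_z$ are $1+O(1/L)$.
- Both components have $K\alpha\le b_0\le a_0\le9K\alpha$.
- $T'\ge(1+K^{-2})T$.

The first three follow from a union bound and Chebyshev's inequality. For the fourth, note that the blow-up time is homogeneous of degree $-1$ in $(a_0,b_0)$. The variable $(a_0+b_0)/\alpha$ is Gamma distributed and independent of $a_0/b_0$, and its logarithm has density $O(\sqrt K)$. So, before labelling, $\log(\alpha T)$ and $\log(\alpha T')$ are independent with densities $O(\sqrt K)$.

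This event depends only on $E$, and we assume it from now on. In particular $\alpha\approx L^{-3}$ and $T\approx L^3$.

Let $S(t)$ be the product of the factors $1/Z$ up to time $t$, and put $\hat x=x/S$. Then $\hat y^+=\hat y(1+\eta g(y))$. The same equation holds when $y$ is a sum of entries, if $g(y)$ denotes the average of their rates weighted by their values.

**Claim 4.1.** *The loss never increases. We always have $\|R\|\lesssim1$, $ab\lesssim1$ and $\eta g(y)=\tilde O(L^{-2})$. The differences $|\hat w|-|\hat h|$ and $|\hat u|-|\hat v|$ are constant. As long as $|H|\le L^{1/2}$,*

$$S=1+o(1),\qquad|w|,|u|=(1+o(1))\frac C2,\qquad\int\sum_y y\,g(y)^2\,dt\lesssim1,$$

$$\log y(t')-\log y(t)=\int_t^{t'}\big(1+O(\eta g(y))\big)g(y)+o(1). \tag{3}$$

*Proof.* Initially $\|R\|\lesssim1$. This bound implies $ab\lesssim1$ and $g(y)=\tilde O(L)$, so $Z=1+o(1)$.

Let $\bar g=\langle x,g\rangle/C$ and $\mathcal D=\sum_yy(g(y)-\bar g)^2$. One step has directional derivative $-2\eta\mathcal D/Z$ and squared length at most $\eta^2C\mathcal D/Z^2$. On the simplex, the Hessian has operator norm at most $2\|V\|+\frac52C^2\le3C^2$ (Anonymous, 2027, Lemma A.6). Therefore $F(x^+)\le F(x)-\eta\mathcal D$, and the initial bounds persist.

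The conservation laws follow from $\langle w,g(w)\rangle=w^\top Rh=\langle h,g(h)\rangle$ and its analogue for $(u,v)$. They give $S=(C-2|H|)/(C-2|H(0)|)$ and the stated masses.

The same identities show that $C\bar g=2\langle H,g(H)\rangle$. By Cauchy–Schwarz, $\mathcal D\ge(1-4|H|/C)\sum_yyg(y)^2$, which bounds the integral. Taking logarithms in the update for $\hat y$ gives (3). □

**Barriers.** Suppose that $g(y)\le-\varrho\le0$ whenever $y\ge\theta$ during $[t,t']$. Applying (3) from the last time at which $y<\theta$, or from $t$ if there is none, gives

$$y(t')\le(1+o(1))\max\{\theta,\ y(t)e^{-\varrho(t'-t)/2}\}.$$

Likewise, if $g(y)\ge\varrho\ge0$ whenever $y\le\theta$, then $y(t')\ge(1-o(1))\min\{\theta,y(t)e^{\varrho(t'-t)/2}\}$. We call either argument a *barrier at $\theta$*. We will often combine barriers with the following bounds, obtained by dropping negative terms:

$$g(h_0)\le2\beta\zeta+2\delta a-\|w\|^2h_0, \tag{4}$$

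$$g(w_z)\le2\beta h_0+2\sigma b-\|h_J\|^2w_z,\qquad g(\zeta)\le2\beta h_0+2\sigma b-\|h_J\|^2\zeta/N. \tag{5}$$

**Claim 4.2.** *Let $X=\mathbf 1\mathbf 1^\top-w_Ih_J^\top$, and let $\bar w,\bar h$ be the unit vectors along $w_I,h_J$. Then*

$$\|M\bar h\|,\|M^\top\bar w\|\lesssim\|X\|,\qquad\langle M,X\rangle=\tilde O(\|X\|^2),\qquad\|X\|\le\|X\bar h\|+\|X^\top\bar w\|+\|X\|^2.$$

*Proof.* Let $\Pi,\Pi'$ project onto $\bar w^\perp,\bar h^\perp$. Since $\Pi X=\Pi\mathbf 1\mathbf 1^\top$, we have $\|\Pi\mathbf 1\|\le\|X\|$, and similarly $\|\Pi'\mathbf 1\|\le\|X\|$. Thus $\|\Pi X\Pi'\|\le\|X\|^2$, which gives the last bound. It also follows that $\bar w$ and $\bar h$ are within $\|X\|$ of multiples of $\mathbf 1$. The other bounds hold because $M\mathbf 1=0$, $M^\top\mathbf 1=0$ and $\langle M,X\rangle=-w_I^\top Mh_J$. □

### 4.2 The Opening Phase

The next lemma describes the run up to time $t_3$. Its proof is in Appendix A.2.

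**Lemma 4.3.** *On $[0,t_3]$ the following hold.*

*(a) $|H|\lesssim1$ and $h_0\le1$.*

*(b) There is a time $t_0\lesssim L^3$ such that, at every earlier time, some entry has rate $\gtrsim L^{-3}$. From $t_0$ on, $a\gtrsim1$, $b\gtrsim1/L$ and $\zeta\approx L^6/(L^5+t)$.*

*(c) From time $2L^{30}$ on, $F\le\lambda^2\|M\|^2+\tilde O(L^{-14})$.*

*(d) For $t\ge L^5$, we have $u_i\lesssim L/t+L^{1/2}\delta$ and $\log v_j=-(1+o(1))D(t)$, where $D(t)\gtrsim L^2$ does not depend on $j$.*

*(e) $\log u_i(t_2)\ge-\tilde O(L^2)$.*

Since the loss never increases, (c) holds forever. This fixes the large entries and determines the rates of the small ones.

**Lemma 4.4.** *Suppose $t\ge2L^{30}$, $|H|\le L^{1/2}$, $\zeta\le L^4\delta$ and all $U_i,Y_j\lesssim1$. Then $h_j\approx1/L$, $v_0=(1+o(1))\kappa$, and*

$$g(h_0)\le\tfrac12C\delta\big(\tfrac12+o(1)-(1-o(1))\Theta\big). \tag{6}$$

*If also $\Theta\le1$, then with $\Omega=K\langle u_B,w_B\rangle h_*/(\mu\delta)$,*

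$$g(u_i)=\kappa\delta\big(f_i-\Theta-U_i+(MY)_i/K+o(1)\big), \tag{7}$$

$$g(v_j)=\frac{\mu\delta}K\big(K(M^\top U)_j-Y_j-\Omega+o(1)\big). \tag{8}$$

*Proof.* The terms $V-V_0$, $u_Iv_J^\top$ and $w_Bh_0$ have norm at most $L^{-30}$. Keeping only the two diagonal blocks of $R$, we get

$$F\ge\|\lambda M+X\|^2+\|\beta\mathbf 1-v_0u_B\|^2-\tilde O(L^{-30}).$$

By Claim 4.2, the first term is at least $\lambda^2\|M\|^2+\frac12\|X\|^2$. Lemma 4.3(c) now gives

$$\|X\|\lesssim L^{-7},\qquad\|\beta\mathbf 1-v_0u_B\|\lesssim L^{-7}.$$

Both $a$ and $|u_B|$ equal $(1+o(1))C/2$. Hence $w_i$, $v_0$ and $\|u_B\|$ are within a factor $1+o(1)$ of $C/(16K)$, $\kappa$ and $\mu$ respectively. Moreover,

$$h_j=(1+\tilde O(L^{-7}))h_*\approx1/L,\qquad R_{ij}=\lambda(M_{ij}+o(1)).$$

We have $g(h_0)\le\sum_iw_iV_{i0}+2\beta\zeta-\|w_I\|^2h_0$. This gives (6), because $f$ has mean $1/2$.

If $\Theta\le1$, then $R_{i0}=\delta(f_i-\Theta-U_i+o(1))$. Substitute these estimates and $\lambda=\kappa\mu$ into

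$$g(u_i)=R_{i0}v_0+\sum_jR_{ij}v_j,\qquad g(v_j)=\sum_iu_iR_{ij}-\|u_B\|^2v_j-\langle u_B,w_B\rangle h_j+\tilde O(\sigma L). \tag{9}$$

Since $\Omega\lesssim L^3$, replacing $h_j$ by $h_*$ costs only $o(1)$ in (8). □

### 4.3 MWU Simulates the Chain

*Proof of Theorem 2, Part I.* By Lemma 4.3, the hypotheses for (6) hold on $[t_2/2,t_3]$. A barrier at $\Theta=0.55$ gives $\Theta\le0.6$ on $[t_2,t_3]$.

Next use (7), with an upper barrier at $U_i=1.5$ and, on active rows, a lower barrier at $U_i=0.2$. We have $\kappa\delta(t_3-t_2)\approx L^{9/4}$, which exceeds the deficit in Lemma 4.3(e). So at time $t_3$ all $U_i\le1.6$, and $U_i\ge0.19$ on active rows.

We show by induction that, for all $t\ge t_3$,

$$\begin{gathered}|H|\le L^{1/2},\quad\zeta\le L^4\delta,\quad\Theta\le0.7,\quad Y_j\le1.1,\quad Y_*\le1/L,\\ U_i\le2\text{ on all core rows},\qquad U_i\ge0.1\text{ on active rows}.\end{gathered} \tag{10}$$

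These bounds hold at $t_3$. One step changes each entry by a factor $1+o(1)$, so it suffices to assume (10) up to some time and improve every bound by a constant factor.

Combining (7) and (8) cancels $U$. It also cancels $\Theta$, because $M^\top\mathbf 1=0$:

$$g(v_j)+\frac\mu\kappa\sum_iM_{ij}g(u_i)=\frac{\mu\delta}K\big(\rho'_j-\Omega+o(1)\big),\qquad\rho':=KM^\top f+(M^\top M-\mathrm{Id})Y. \tag{11}$$

By the definitions of $M$ and $f$, and since $Y_*=o(1)$, we have $\rho'_j=\rho_j+o(1)$ on the switch columns. On the auxiliary column,

$$\rho'_*=-\mathbf 1^\top\ell-\mathbf 1^\top(\mathrm{Id}-Q)Y_{J\setminus\{*\}}+o(1)\le-1.$$

Only active rows contribute to the sum in (11). Their $\log U_i$ are bounded, and $\mu/\kappa\approx L^{-1/2}$. Hence $\frac\mu\kappa\sum_iM_{ij}\log U_i=o(1)$. Integrating (11) by means of (3) therefore gives

$$\log Y_j(s')-\log Y_j(s)=\int_s^{s'}\big(\rho'_j-\Omega+o(1)\big)+o(1). \tag{12}$$

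The relative errors in (3) are harmless here, since the rates involved are $\tilde O(L^{-30})$ and $\Omega\lesssim L^3$.

We now improve each bound in (10).

- A switch variable that is at least $1.01$ has $\rho_j\le-0.01/8+5.8/8000<0$. The barrier argument applied to (12) gives $Y_j\le1.02$.
- By (12), $Y_*$ never exceeds twice its value at $t_3$, which is exponentially small.
- By (6), $\Theta\le0.6$.
- We have $(MY)_i/K=O(K^{-1/2})$. The barriers for $U_i$ used above still apply, so $U_i\le1.6$, and $U_i\ge0.19$ on active rows.
- The positive terms in (5) are $\lesssim L^{-9/2}\delta$, and $\|h_J\|^2\approx L^{-2}$. Since $\zeta(t_3)\approx L^{13/4}\delta$, a barrier gives $\zeta\le2L^{7/2}\delta$.
- Lemma 4.4 and the bounds above give $|H|\lesssim L^{-1/2}$.

Thus (10) and (12) hold for all $t\ge t_3$. By Lemma 4.3(d), $\log Y_j=-(1+o(1))D(t_3)$ at $s=0$. This proves (2) with $D=D(t_3)$. □

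### 4.4 Stationary Iterates Are Nearly Stationary for the Chain

*Proof of Theorem 2, Part II.* Let the current iterate be an $\epsilon$-FOSP of either problem. We first show that every entry $y$ satisfies

$$g(y)\le2\epsilon,\qquad\min(y,1)\,g(y)\ge-2\epsilon. \tag{13}$$

Take $\tau=1/4$ or $\tau=-\min(y,1)/4$. Add $\tau$ to $y$, and add $\tau(-w,h)/(|w|-|h|)$ to $(w,h)$. This move preserves non-negativity and the total mass, and has length at most 1. Its second part is orthogonal to $g$, so the directional derivative of $F$ is $-2\tau g(y)$. This proves (13). We consider three cases.

*Case $t<t_0$.* Lemma 4.3(b) contradicts (13).

*Case $t_0\le t<t_3$.* Here $\|w\|^2\gtrsim a^2\gtrsim1$, so (4) and (13) give $h_0\lesssim\beta\zeta+\delta$. Choose $z$ with $w_z\ge\zeta/N$. The positive terms in (5) are $\lesssim L^{-7}\zeta+L^{-7/2}\delta$, while $\|h_J\|^2w_z\gtrsim L^{-6}\zeta$. The latter dominates because $\zeta\gtrsim L^{13/4}\delta$. Hence

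$$-\min(w_z,1)\,g(w_z)\gtrsim L^{-10}\zeta^2\gtrsim L^{-84},$$

which contradicts (13).

*Case $t\ge t_3$.* Now (5) and (13) give $w_z\lesssim L^{-5/2}\delta$ for all $z$, so $\Omega=o(1)$. On active rows $U_i\ge0.1$, so (13) gives $g(u_i)=\kappa\delta\cdot o(1)$. By (11), on the switch columns,

$$g(v_j)=\frac{\mu\delta}K(\rho_j+o(1)),\qquad v_jg(v_j)=\frac{\delta^2}{K^2}(Y_j\rho_j+o(1)).$$

Applying (13) to $v_j$ yields $\rho_j\le o(1)$ and $Y_j\rho_j\ge-o(1)$. □

## 5 PUTTING IT ALL TOGETHER: NO STATIONARY ITERATE FOR EXPONENTIAL TIME

*Proof of Theorem 1.* The cube $\mathcal V$ has side $\sigma=N^{-15}$, its entries lie in $[N^{-15},2]$, and $\epsilon=N^{-30}$. Assume the event of Theorem 2, and suppose that one of the first $3^K$ iterates is an $\epsilon$-FOSP.

By Part II, this iterate has $s\ge0$ and nearly stationary switch variables. Lemma 3.2(i) gives $p_K\ge0.9$. On the other hand $s\le t\le3^K$, so Part I and Lemma 3.2(ii) give $p_K<0.01$. This is a contradiction. □

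## CONCLUSION

The simplex constraint gives NMF the smoothness that SNAP needs for a polynomial rate, but it does not give MWU such a rate. At rank two, positive data, small inverse-polynomial noise and a uniform start together still allow exponential running time. We leave open whether the same happens at constant accuracy or for a much larger number of components.

## A APPENDIX

**Organization of Appendix.** Section A.1 discusses earlier work, and Section A.2 proves Lemma 4.3.

### A.1 Comparison to Related Work

The closest results are the exponential lower bounds in potential games of Panageas et al. (2023), for fictitious play, and Anagnostides et al. (2026), for follow-the-regularized-leader methods including multiplicative weights. Section 3 uses the idea behind such bounds: an action that has been bad for a long time takes even longer to recover. Our contribution is to make this mechanism arise in the rank-two NMF loss, from a uniformly random start, on a full-dimensional set of positive inputs.

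Du et al. (2017) constructed functions on which randomly initialized gradient descent passes slowly through a sequence of saddles. Gradient descent nevertheless finds approximate FOSPs in polynomial time, whereas our bound already applies to FOSPs. Li et al. (2023) proved an exponential lower bound for softmax policy gradient using a chain of states.

Chen et al. (2024) showed that Bregman methods can be trapped near non-stationary boundary points, including in an example with a well-behaved start. Panageas et al. (2019) gave complexity-theoretic evidence against fast convergence of MWU on general polynomials. Theorem 1 is unconditional and concerns NMF itself.

Cancelling variables through linear combinations of logarithms, as in (11), is classical for Lotka–Volterra systems (Hofbauer & Sigmund, 1998). The identity behind our conservation law appears in Claim 4.4 of Anonymous (2027).

### A.2 Omitted Proof of Lemma 4.3

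We argue by induction on $t\le t_3$, under the hypotheses

$$\begin{gathered}|H|\le L^{1/2},\qquad|u_I|,\ |v_J|,\ \max_zw_z,\ \max_zu_z\le L^{-2.9},\\ \int_0^th_0\le L^3,\qquad|v_J|\le e^{-L}\ \text{ if }t\ge L^5.\end{gathered} \tag{H}$$

They hold initially. Below we improve each by a factor of at least two, and establish the last one already before time $L^5$. They therefore extend to the next step.

**Step 1: Masses and bulk entries.** We have $\|w\|^2\ge|w|^2/n\gtrsim L^{-2}$. By (4) and a barrier, $h_0\lesssim L^{-1/2}$. In the same way, $v_0\lesssim L^{-1/2}$.

Conservation gives $\hat b-\hat a=\hat\zeta-\zeta(0)+o(1)$. If $\hat\zeta\ge\zeta(0)+2$, then $b\ge1$ and $\zeta\gtrsim L$, so $g(\zeta)<0$ by (5). Hence $\hat\zeta\le\zeta(0)+3$ and $b\le a+4$. Together with $ab\lesssim1$, this gives $b\lesssim1$ and proves (a). It follows from (H) that

$$\langle h,v\rangle\lesssim L^{-1},\qquad\int_0^t\langle h,v\rangle\lesssim L^{5/2}.$$

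The bulk rates satisfy

$$g(w_z)=\beta h_0-\|h\|^2w_z+O(\xi),\qquad\xi=\sigma|H|+L^{-2.9}\langle h,v\rangle,\qquad\int_0^t\xi=o(1). \tag{14}$$

On the relevant range, $\psi(y)=y(1+\eta\beta h_0-\eta\|h\|^2y)$ is increasing and $\psi(y)/y$ is decreasing. So one step multiplies $w_z/\max_{z'}w_{z'}$ by at least $1-O(\eta\xi)$. This ratio therefore stays above $E_z/(2K)$.

Summing over $z$ gives $\max_zw_z\approx\zeta/N$. The same argument applies to $u_B$, whose mass is $(1+o(1))C/2$. Thus

$$E_z\frac\zeta N\lesssim w_z\lesssim\frac\zeta N,\qquad E'_zL^{-3}\lesssim u_z\lesssim L^{-3},\qquad\langle u_B,w_B\rangle\approx L^{-3}\zeta. \tag{15}$$

This improves the bulk bounds in (H). It also gives $\|w_B\|^2,\|u\|^2\lesssim L^{-2}$ and $\langle u,w\rangle\lesssim L^{-1.9}$. Consequently,

$$\begin{aligned}g(w_i)&=(1+\tilde O(\lambda))\,b-\|h\|^2w_i+\tilde O(L^{-3.9}),\\ g(h_j)&=(1+\tilde O(\lambda))\,a-\|w\|^2h_j+\tilde O(L^{-3.9}).\end{aligned} \tag{16}$$

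**Step 2: The first component wins the race.** Dropping negative terms, we have

$$g(u_i)\le(1+o(1))|v_J|+L^{-30},\qquad g(v_j)\le(1+o(1))|u_I|+L^{-30}.$$

Let $(a',b')$ solve $\dot a'=\dot b'=a'b'$ from the initial masses of the second component. Induction on the steps, using $1+y\le e^y$, gives $|\hat u_I(t)|\le a'(\theta t)$ and $|\hat v_J(t)|\le b'(\theta t)$ for a fixed $\theta=1+o(1)$.

The difference $a'-b'$ is a non-negative constant, so $b'(t)\le1/(T'-t)$. It follows that

$$|u_I|,|v_J|\lesssim L^{-3}\qquad\text{for }t\le T_+:=(1+K^{-2}/2)T. \tag{17}$$

Also $\int_0^{T_+}h_0\lesssim L^{5/2}$. So (H) holds throughout $[0,T_+]$.

Now consider the first component. While $K\alpha/2\le b\le L^{-2}$ and $1/2\le a/b\le10$, (16) shows that each step increases both $\hat a$ and $\hat b$ by $(1+o(1))\eta\hat a\hat b$. Therefore

$$\hat a=(1+o(1))\big(\hat b+a(0)-b(0)\big),$$

which preserves the bounds on $a/b$. Comparison with the integral defining $T$ shows that $b$ reaches $L^{-2}$ by time $(1+o(1))T$.

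Whenever $ab\le1/2$ and $a+b\gtrsim L^{-3}$, (16) gives

$$g(a)+g(b)\ge(a+b)(1-ab-o(1))\ge(a+b)/3, \tag{18}$$

and each of these two rates is $O(a+b)$. By (3), the product $ab$ reaches $1/2$ within a further time $\tilde O(L^2)$. Let $t_0$ be the first time it does so.

By (18) and a barrier, $ab\ge1/3$ from then on. Hence $a\gtrsim1$ and $b\gtrsim1/L$. Before $t_0$, (18) supplies the positive rate required in (b).

**Step 3: The first component fits the core.** After $t_0$ we have $\|w\|^2\gtrsim1$. By (4) and a barrier, $h_0$ falls below $2L^{-2}$ within time $\tilde O(L^2)$, and stays there.

By (16), any $w_i$ or $h_j$ below $\alpha$ has rate at least $-\tilde O(L^{-3.9})$. These entries therefore exceed $\alpha N^{-2}/2$ on $[0,T_+]$.

Write the bound $b\lesssim1$ as $b\le K^c$. Once $h_0\le2L^{-2}$, (16) gives $g(w_i)\ge b/2$ if $w_i\le1/(3K^c)$, and $g(h_j)\ge a/2$ if $h_j\le1/(3C)$. So from time $t_0+L^{5/2}$ on, $w_i\gtrsim1$ and $h_j\gtrsim1/L$.

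By Claim 4.1, there is a time $t_1\in[t_0+L^{5/2},t_0+2L^{5/2}]\subset[0,T_+]$ at which $\sum_yyg(y)^2\lesssim L^{-5/2}$. At that time, (16) gives

$$w_i=(1+\tilde O(L^{-1/4}))\frac b{\|h\|^2},\qquad h_j=(1+\tilde O(L^{-1/4}))\frac a{\|w\|^2}.$$

In particular, the $h_j$ agree up to a factor $1+\tilde O(L^{-1/4})$. Since $\|h\|^2=(1+\tilde O(L^{-2}))\|h_J\|^2$, we get $w_ih_j=1+\tilde O(L^{-1/4})$. The other three blocks of $R$ have norm $\lesssim1/L$ by the bounds above. As the loss never increases,

$$\|R\|\lesssim L^{-1/4},\qquad h_j=(1+o(1))\,8K/a\qquad\text{for }t\ge t_1. \tag{19}$$

**Step 4: The first component leaves the bulk.** By (14) and (15),

$$g(\zeta)=-\phi\zeta+O(\beta h_0+\xi),\qquad\phi\approx\|h\|^2/N.$$

The error term has integral $o(1)$. Iterating the update for $1/\hat\zeta$ gives

$$\frac1{\zeta(t')}=(1+o(1))\Big(\frac1{\zeta(t)}+\int_t^{t'}\phi\Big).$$

After $t_0$ we have $\phi\gtrsim L^{-6}$, so $\zeta\lesssim L^6/(L^5+t)$.

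For the reverse bound, start from the last time at which $\zeta>C/4$. From then on $a\approx L$ and $b\lesssim1/L$. Thus $\phi\lesssim L^{-5}$ before $t_1$ and $\phi\lesssim L^{-6}$ after $t_1$. This gives $1/\zeta\lesssim1/L+t/L^6$ and completes (b). In particular, $a\approx L$ for $t\ge L^6$.

To control $h_0$, put $y=\hat h_0+\delta/L$. Use (4) and the inequality $\hat h_0^2/y\ge\hat h_0-\delta/L$ to obtain

$$\log y^+-\log y\le\eta\big(2\beta\zeta+\tilde O(L\delta)-\|w\|^2h_0\big).$$

Since $y\ge\delta/L$, summing yields $\int_0^t\|w\|^2h_0\lesssim L^{5/2}+L\delta t$.

Before $t_0$, we use $a\lesssim1+\|w\|^2$ and $\int_0^{t_0}h_0\lesssim L^{5/2}$. On $[t_0,L^6]$ we have $1+a\lesssim\|w\|^2$, and after $L^6$ we have $1+a\lesssim\|w\|^2/L$. Hence

$$\int_0^t(1+a)h_0\lesssim L^{5/2}+\delta t. \tag{20}$$

This improves the integral bound in (H), because $\delta t_3=L^{11/4}$.

**Step 5: The second component keeps column 0.** We have

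$$g(v_0)\ge\beta|u_B|-\|u\|^2v_0-\langle u,w\rangle h_0.$$

Before $t_1$ this is at least $-\tilde O(L^{-2.4})$, so $\log v_0(t_1)\ge-\tilde O(L^{0.6})$. After $t_1$ the last term is $\tilde O(L^{-3.9})$, while $\beta|u_B|\approx L^{-5/2}$. A lower barrier gives $v_0\approx L^{-1/2}$ for $t\ge L^4$.

By (9),

$$g(v_j)=-\langle u_B,w_B\rangle h_j+\tilde O\big(|u_I|\|R\|+L^{-2}v_j+\sigma L\big), \tag{21}$$

$$g(u_i)\le\|R\|\,|v_J|+v_0(2\delta-v_0u_i). \tag{22}$$

On $[t_1,L^5]$, the first term of (21) has magnitude $\gtrsim L^{-3}$, by (15), (19) and (b). The error is $\tilde O(L^{-3.15})$. So $v_j$ decays at rate $\gtrsim L^{-3}$. With (17), this gives $|v_J|\lesssim L^{-3}$ and $\int_0^t|v_J|\lesssim1$ up to time $L^5$. It also gives $|v_J|\le e^{-2L}$ on $[L^5/2,L^5]$.

By (19) and (22), we then have $|u_I|\lesssim L^{-3}$ up to time $L^5$. For $t\ge L^5$, apply a barrier to (22) on $[t/2,t]$, with threshold $K^c(L/t+L^{1/2}\delta)$ for a large absolute $c$. This yields

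$$u_i\lesssim L/t+L^{1/2}\delta. \tag{23}$$

We have now improved the bound on $|u_I|$ in (H) and proved the first half of (d).

**Step 6: The loss settles.** By Claim 4.1 and (20), at some time in $[L^{30},2L^{30}]$,

$$\sum_yyg(y)^2+L^{-5/2}ah_0\lesssim L^{-30}.$$

At that time, (b), (23) and (H) give $\|R_{I0}\|,\|R_{BJ}\|\lesssim L^{-24}$. We bound the two diagonal blocks in turn.

By (15), $u_z\gtrsim L^{-11}$, so the vector of rates on $u_B$ has norm $\lesssim L^{-19/2}$. Since $g(u_z)=R_{z0}v_0+R_{zJ}v_J$, we get $\|R_{B0}\|\lesssim L^{-9}$.

Likewise, $w_i\gtrsim1$ and $h_j\gtrsim1/L$ give $\|R_{IJ}\bar h\|,\|R_{IJ}^\top\bar w\|\lesssim L^{-14}$. We have $R_{IJ}=\lambda M+X+\tilde O(\sigma)$, so Claim 4.2 implies

$$\|X\|\lesssim L^{-14}+\lambda\|X\|+\|X\|^2.$$

By (19), $\|X\|=o(1)$, and therefore $\|X\|\lesssim L^{-14}$. Adding the four blocks proves (c).

**Step 7: All the $v_j$ have nearly the same exponent.** By (17) and (21), $g(v_j)=\tilde O(L^{-2})$ before $t_1$. Thus $\log v_j(t_1)=\tilde O(L)$.

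After $t_1$, the error in (21) has integral $\lesssim L^{7/4}$. Indeed, it is $\tilde O(L^{-13/4})$ on $[t_1,L^5]$. At later times, the term $L/t$ in (23) contributes $\tilde O(L)$. The term $L^{1/2}\delta$ is negligible before $2L^{30}$. After that, (c) gives $\|R\|\lesssim\lambda$, so it contributes $\lesssim L^{1/2}\delta\lambda t_3=L^{7/4}$. The remaining error terms are negligible by (H).

Define

$$D(t)=\int_{t_1}^t\langle u_B,w_B\rangle\frac{8K}a.$$

For $t\ge L^5$, (15) and (b) give $D(t)\gtrsim L^2$. By (3), (19) and (21), $\log v_j(t)=-(1+o(1))D(t)$. This completes (d) and improves the last bound in (H), closing the induction.

**Step 8: The entries $u_i$ do not become too small.** Whenever $u_i\le\delta$,

$$g(u_i)\ge-v_0ah_0-ab|v_J|-\delta\|v\|^2.$$

By (20) and Step 5, the integral of the right side over any subinterval of $[0,t_2]$ is at least $-\tilde O(L^2)$. Initially $u_i>\delta$. Applying (3) from the last time at which $u_i>\delta$ proves (e). □
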